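\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hth}{\widehat\theta_N}
\newcommand{\tth}{\widetilde\theta_N}
\newcommand{\sN}{\sum_{k=1}^N}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Trajectory Fitting Estimators for SPDEs:\\ Sharp Conditions, Nonlinear Drift and Multiplicative Noise}
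\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\footnotesize
\noindent\begin{tabular}{l p{350pt}}
\hline\\[-.4em]
\textsc{Abstract:} & We study trajectory fitting estimators (TFEs) of the drift coefficient of a parabolic SPDE, based on the first $N$ Fourier modes of one path. For linear diagonalizable equations with additive noise, Cialenco, Gong and Huang gave sufficient conditions for the consistency and the asymptotic normality of a TFE. We find necessary and sufficient conditions for every weighting of their estimator. We then show that a TFE which fits one pooled trajectory is strongly consistent and asymptotically normal, with the optimal rate and without bias, whenever any consistent estimator exists. Its central limit theorem is studentized, and it remains valid for non-diagonalizable equations with an unknown nonlinear term and an unknown random noise covariance. This includes the stochastic heat equation with multiplicative space-time white noise.\\[.4em]
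\textsc{Keywords:} & trajectory fitting estimator, spectral approach, multiplicative noise, stable convergence\\
\textsc{MSC2020:} & 60H15, 62F12, 62M05, 60F05\\[.4em]
\hline
\end{tabular}}

\section{Introduction}

We consider the estimation of the drift coefficient $\theta$ of a parabolic stochastic partial differential equation (SPDE). The data are the first $N$ Fourier modes of one path on a fixed interval $[0,T]$, and $N\to\infty$. This spectral approach goes back to Huebner and Rozovskii \cite{HR95}. For linear diagonalizable equations with additive noise, the maximum likelihood estimator (MLE) is consistent and asymptotically normal exactly when the Fisher information of the first $N$ modes diverges; see the surveys \cite{Lot09,Cia18}. Estimators of likelihood type have also been analyzed for non-commuting linear operators \cite{LR99}, for the Navier--Stokes equations \cite{CG11} and for semilinear equations \cite{PS20}, each time with additive noise. To our knowledge, spectral results for multiplicative noise are confined to equations whose modes decouple into geometric Brownian motions \cite{CL09,CCG20} or their fractional analogues. Noise of the form $\sigma(u)\,dW$ has been treated with other kinds of data, namely power variations \cite{PT07,Cho19} and local measurements \cite{JR24}.

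Cialenco, Gong and Huang \cite{CGH18} adapted Kutoyants' trajectory fitting estimator (TFE), see \cite{Kut04}, to linear diagonalizable SPDEs with additive noise. They proved consistency, and asymptotic normality after subtraction of a bias, under two divergence conditions. These conditions are restrictive. For the heat equation, the second one fails whenever the solution is $L^2$-valued. More complicated models were left for future work, and we know of no later improvement of their theorems.

We improve these theorems in three ways. First, for their estimator with arbitrary weights on the modes, we obtain necessary and sufficient conditions for consistency and for asymptotic normality (Theorems \ref{thm:cons2} and \ref{thm:clt2}). The conditions of \cite{CGH18} turn out to be necessary for the weights used there. When only the first one holds, the error has a non-Gaussian limit. Second, we introduce a \emph{pooled} TFE, which adds up the modes before fitting. It is strongly consistent and asymptotically normal, with no bias and at the optimal rate, under the sole condition that the Fisher information diverges. No estimator is consistent without that condition (Corollary \ref{cor:sharp}). Third, and this is the main result, we prove consistency and a studentized central limit theorem for the pooled TFE in equations with a nonlinear term and a random, non-diagonal noise covariance, neither of which has to be known (Theorems \ref{thm:cons} and \ref{thm:clt}). The modes are then neither independent nor Gaussian.

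Several ingredients come from earlier work. Weights on the modes were used for other estimators in \cite{CG11,PS20,Kri19}, and we split off the nonlinear term as in \cite{CG11}. Deriving stable convergence from asymptotic orthogonality to the driving noise is a method of Jacod, see \cite[Section IX.7]{JS03}, which was applied to local measurements in \cite{JR24}. Our main additional tool is Proposition \ref{prop:lln}. It replaces the law of large numbers for independent modes by a Lyapunov equation and a compactness argument. Optimality is claimed only for additive diagonal noise.

Section \ref{sec:setup} describes the model and the estimators. The limit theorems are proved in Section \ref{sec:main} and applied in Section \ref{sec:ex}. The Appendix contains the technical proofs and the classical results that we quote.

\section{Setup of the problem and auxiliary results}\label{sec:setup}

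Fix a stochastic basis $(\Omega,\mathscr F,\{\mathscr F_t\},\bP)$ satisfying the usual conditions. Let $W$ be a standard cylindrical Brownian motion on a separable Hilbert space $H$ with inner product $(\cdot,\cdot)$ and norm $|\cdot|$. We study the equation
\begin{equation}\label{eq:spde}
du(t)+(\theta\cA_1+\cA_0)u(t)\,dt=f(t)\,dt+\Lambda B(t)\,dW(t),\qquad t\in[0,T],
\end{equation}
with non-random $u(0)\in H$. The parameter $\theta$ lies in a set $\Theta\subset\bR$ with at least two points, and the operators $\cA_0,\cA_1,\Lambda$ are known. The forcing $f$ and the bounded operators $B(t)$ are progressively measurable and may be unknown. For instance, $f=F(u)$ and $B=\sigma(u)$ are allowed. Put $C(t):=B(t)B(t)^*$. Our first assumptions concern the operators.
\begin{enumerate}[(i)]
\item $\cA_0$, $\cA_1$ and $\Lambda$ are diagonal in an orthonormal basis $\{h_k\}$ of $H$, with eigenvalues $\rho_k$, $\nu_k>0$ and $\sigma_k>0$, respectively.
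\item For each $\vartheta\in\Theta$, we have $\mu_k(\vartheta):=\vartheta\nu_k+\rho_k\to\infty$, and $\nu_k\le c_0\mu_k(\vartheta)$ for all $k$ and some $c_0=c_0(\vartheta)>0$.\footnote{In \cite{CGH18} finitely many $\mu_k$ may be non-positive. This does not affect Theorems \ref{thm:cons2} and \ref{thm:clt2}, whose proofs use (ii) only for large $k$. In the pooled estimator such modes can be left out.}
\item The paths of $C$ are c\`adl\`ag in operator norm and lie in a non-random, norm-separable set $\cK$ of non-negative operators. We include $\Id$ in $\cK$.
\end{enumerate}
From now on $\theta$ is the true parameter, $\mu_k:=\mu_k(\theta)$, and $D_{kl}:=(Dh_k,h_l)$ for an operator $D$. We take a solution as given. All we use about it is that the normalized modes $v_k:=(u,h_k)/\sigma_k$ satisfy
\begin{equation}\label{eq:modes}
dv_k=(-\mu_kv_k+g_k)\,dt+dM_k,\qquad M_k(t):=\int_0^t(B^*h_k,dW),
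\end{equation}
where $g_k:=(f,h_k)/\sigma_k\in L^2(0,T)$ a.s. Thus $d\langle M_k,M_l\rangle=C_{kl}\,dt$. Define
\[
p_k:=v_k^2(0)+T,\qquad \iota_k:=\frac{\nu_k^2p_k}{2\mu_k},\qquad I_N:=\sN\iota_k,\qquad [g]_N^2:=\sN\int_0^Tg_k^2(t)\,dt .
\]
The remaining assumptions say that the noise reaches the high modes and that the forcing is of lower order.
\begin{enumerate}[(i)]\setcounter{enumi}{3}
\item $\ell:=\liminf_k\int_0^TC_{kk}(t)\,dt>0$ a.s. Moreover, either $\sup_k|v_k(0)|<\infty$, or $C(0)$ is a.s.\ invertible.
\item $[g]_N^2/I_N\to0$ a.s.
\end{enumerate}
We call the case $f=0$, $B=\Id$ the \emph{diagonal model}. There (iii)--(v) hold automatically, the $M_k$ are independent Brownian motions, and $I_N$, when it diverges, is asymptotically the Fisher information. The model of \cite{CGH18} is the diagonal model with $\nu_k\to\infty$ and $\sigma_k=\sigma\nu_k^{-\gamma/(2m)}$, where $\gamma\geq0$ and $m>0$.

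The letter $c$ denotes constants independent of $k$, $N$ and $t$. We write $y_k\asymp y_k'$ if $y_k/y_k'$ stays between two positive constants for large $k$. We often use Toeplitz's lemma: if $y_k\ge0$, $\sum_ky_k=\infty$ and $\varepsilon_k\to0$, then $\sN\varepsilon_ky_k=o(\sN y_k)$.

Let $\xi_k(t):=\int_0^tv_k^2\,ds$ and $\zeta_k(t):=\int_0^tv_k\,dM_k$. The solution of \eqref{eq:modes} without the forcing is
\[
\bar v_k(t):=e^{-\mu_kt}v_k(0)+z_k(t),\qquad z_k(t):=\int_0^te^{-\mu_k(t-s)}\,dM_k(s).
\]
The following bounds are proved in the Appendix.

\begin{lemma}\label{lem:mom}
We have $\int_0^T(v_k-\bar v_k)^2dt\le\mu_k^{-2}\int_0^Tg_k^2\,dt$. If $\|C\|\le K$ for a constant $K$, then for every $r\ge1$
\[
\|z_k^2(t)\|_{L^r(\Omega)}\le c\mu_k^{-1},\qquad \|\bar v_k^2(t)\|_{L^r(\Omega)}\le c\big(v_k^2(0)e^{-2\mu_kt}+\mu_k^{-1}\big).
\]
If also $\int_0^Tg_k^2\,dt\le K\iota_k$ for all $k$, then $\|\xi_k(T)\|_{L^r(\Omega)}\le cp_k/\mu_k$.
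\end{lemma}

We apply the lemma after \emph{localization}. This means that in \eqref{eq:modes} we replace $B(t)$ by $B(t)\one\{\|C(t)\|\le K\}$ and, when needed, $g_k(t)$ by $g_k(t)\one\{\int_0^tg_k^2\,ds\le K\iota_k\}$. The processes $v_k,\bar v_k,\zeta_k$ do not change on the event where the original coefficients obey these bounds. Note that $\sup_t\|C(t)\|<\infty$ a.s.\ by (iii).

\subsection{Mode-wise and Pooled Trajectory Fitting Estimators}

It\^o's formula gives
\begin{equation}\label{eq:ito}
v_k^2(t)=v_k^2(0)+\langle v_k\rangle_t-2\mu_k\xi_k(t)+2\int_0^tv_kg_k\,ds+2\zeta_k(t),
\end{equation}
where the quadratic variation $\langle v_k\rangle_t=\int_0^tC_{kk}\,ds$ is determined by the observed path. Let $\hat g_k\in L^2(0,T)$ be the part of $g_k$ that is available to the observer, and put $e_k:=g_k-\hat g_k$. The choice $\hat g_k=0$ is always allowed, and we make it in the diagonal model. The artificial trajectory and the residual are
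\[
V_k(t;\vartheta):=v_k^2(0)+\langle v_k\rangle_t-2\mu_k(\vartheta)\xi_k(t)+2\int_0^tv_k\hat g_k\,ds,\qquad R_k(t;\vartheta):=v_k^2(t)-V_k(t;\vartheta).
\]
By \eqref{eq:ito},
\begin{equation}\label{eq:res}
R_k(t;\vartheta)=2(\vartheta-\theta)\nu_k\xi_k(t)+2\eta_k(t),\qquad \eta_k(t):=\zeta_k(t)+\int_0^tv_ke_k\,ds .
\end{equation}

For non-random weights $\omega_k>0$, the \emph{mode-wise TFE} is
\[
\tth:=\argmin_{\vartheta\in\bR}\sN\omega_k\int_0^TR_k^2(t;\vartheta)\,dt .
\]
The estimator of \cite{CGH18} is the case $\omega_k=\sigma_k^4$. In the diagonal model, \eqref{eq:res} yields
\begin{equation}\label{eq:err2}
\tth-\theta=-\frac{\sN\omega_k\nu_kA_k}{2\sN\omega_k\nu_k^2Z_k},\qquad A_k:=2\int_0^T\zeta_k\xi_k\,dt,\quad Z_k:=\int_0^T\xi_k^2\,dt .
\end{equation}

The correlation between $\zeta_k$ and $\xi_k$ makes $\tth$ biased. To make this effect negligible, we fit the single trajectory $\sN\nu_kv_k^2(t)$. Let $\Pi$ be a probability measure on $(0,T]$ whose support contains $T$, for example the uniform distribution. Write $(\cdot,\cdot)_\Pi$ and $\|\cdot\|_\Pi$ for the inner product and norm of $L^2(\Pi)$. The \emph{pooled TFE} is
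\[
\hth:=\argmin_{\vartheta\in\bR}\Big\|\sN\nu_kR_k(\cdot\,;\vartheta)\Big\|_\Pi^2=-\frac{\big(\Xi_N,\sN\nu_kR_k(\cdot\,;0)\big)_\Pi}{2\|\Xi_N\|_\Pi^2},\qquad \Xi_N:=\sN\nu_k^2\xi_k .
\]
Ratios with a vanishing denominator are set to zero. With $Y_N:=\sN\nu_kv_kh_k$ we have $\Xi_N(t)=\int_0^t|Y_N|^2ds$. Put
\[
\Psi_N:=\sN\nu_k\zeta_k,\qquad \Gamma_N(t):=\langle\Psi_N\rangle_t=\int_0^t(CY_N,Y_N)\,ds,\qquad E_N(t):=\sN\nu_k\int_0^tv_ke_k\,ds .
\]
Then \eqref{eq:res} gives
\begin{equation}\label{eq:err}
\hth-\theta=-\frac{(\Xi_N,\Psi_N+E_N)_\Pi}{\|\Xi_N\|_\Pi^2}.
\end{equation}
The process $\Gamma_N$ is the quadratic variation of $\frac12\sN\nu_kv_k^2$, so it is observed. Hence so is the standard error
\[
s_N:=\frac1{\|\Xi_N\|_\Pi^2}\Big(\iint\Xi_N(s)\,\Xi_N(t)\,\Gamma_N(s\wedge t)\,\Pi(ds)\Pi(dt)\Big)^{1/2}.
\]

\section{Main results}\label{sec:main}

The proofs rest on two propositions, both proved in the Appendix. For $D,D'\in\cK$ let
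\[
\alpha_N(D):=\frac1{I_N}\sum_{k,l=1}^N\frac{\nu_k\nu_lD_{kl}}{\mu_k+\mu_l}\,v_k(0)v_l(0),\qquad
q_N(D,D'):=\frac1{I_N}\sum_{k,l=1}^N\frac{\nu_k\nu_lD_{kl}D'_{kl}}{\mu_k+\mu_l}.
\]

\begin{proposition}\label{prop:lln}
Assume \emph{(i)--(v)} and $I_N\to\infty$. Every sequence of indices $N\to\infty$ has a non-random subsequence along which $\alpha_N$ and $q_N$ converge pointwise to some $\alpha$ and $q$, and along which, almost surely, for all $t\in(0,T]$,
\begin{align*}
\Xi_N(t)/I_N&\to\Xi(t):=\alpha(\Id)+\int_0^tq(\Id,C(s))\,ds,\\
\Gamma_N(t)/I_N&\to\Gamma(t):=\alpha(C(0))+\int_0^tq(C(s),C(s))\,ds.
\end{align*}
Moreover, $\Xi(T)>0$ and $\Gamma(T)>0$ a.s.
\end{proposition}

The limits may depend on the subsequence, but they cancel after studentization. The moment asymptotics in the second proposition are those of \cite[Proposition 3.1 and Remark 3.2]{CGH18}, where they are computed symbolically in a special case. We give a direct proof, which also yields a martingale approximation of $A_k$.

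\begin{proposition}\label{prop:mom}
In the diagonal model under \emph{(i)--(ii)}, as $k\to\infty$,
\[
\E Z_k\asymp\frac{p_k^2}{\mu_k^2},\qquad \Var Z_k=O\Big(\frac{p_k^3}{\mu_k^5}\Big),\qquad \E A_k\asymp\frac{p_k}{\mu_k^2},\qquad \Var A_k\asymp\frac{p_k^3}{\mu_k^3}.
\]
If $v_k(0)\to0$, then $\E A_k/\E Z_k\to6/T$. For any initial data, there are non-random functions $\phi_k$ such that $A_k':=\int_0^T\phi_kv_k\,dM_k$ satisfies
\begin{equation}\label{eq:approx}
\E(A_k-A_k')^2+\E\Big|\int_0^T\phi_k^2v_k^2\,dt-\Var A_k\Big|=o(\Var A_k).
\end{equation}
\end{proposition}

\subsection{The Consistency of the TFEs}

\begin{theorem}[Consistency of the pooled TFE]\label{thm:cons}
Assume \emph{(i)--(v)} and $I_N\to\infty$. Then
\[
\hth-\theta=O_\bP\big(I_N^{-1/2}(1+[e]_N)\big).
\]
Suppose in addition that
\begin{equation}\label{eq:strong}
\sup_k\frac1{\iota_k}\int_0^Tg_k^2\,dt<\infty\quad\text{a.s.}
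\end{equation}
Then $\hth-\theta=O\big(I_N^{-1/2}((\log I_N)^\varepsilon+[e]_N)\big)$ a.s., for every $\varepsilon>0$. In particular, the estimator with $\hat g=0$ is consistent, and it is strongly consistent under \eqref{eq:strong}.
\end{theorem}

\begin{proof}
By \eqref{eq:err} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:basic}
|\hth-\theta|\le\frac{\|\Psi_N\|_\Pi+\Xi_N(T)^{1/2}[e]_N}{\|\Xi_N\|_\Pi}.
\end{equation}
In Proposition \ref{prop:lln}, $\Xi$ is continuous and positive at $T$, so $\|\Xi\|_\Pi>0$. Hence every subsequence of $\Xi_N(T)/I_N$, $\Gamma_N(T)/I_N$ or $I_N/\|\Xi_N\|_\Pi$ has a further subsequence with an a.s.\ finite limit. These three sequences are therefore $O_\bP(1)$. Stopping $\Psi_N$ when $\Gamma_N$ reaches $bI_N$ gives
\[
\bP\big(\sup_t|\Psi_N(t)|>aI_N^{1/2}\big)\le b/a^2+\bP\big(\Gamma_N(T)\ge bI_N\big),\qquad a,b>0.
\]
Thus
\begin{equation}\label{eq:tight}
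\|\Psi_N\|_\Pi=O_\bP(I_N^{1/2}),
\end{equation}
and the first claim follows. Now assume \eqref{eq:strong}.

\smallskip\noindent\textit{Step 1.} Let $y_k$ be non-random with $|y_k|\le c\nu_k$, and let $\Pi'$ be a probability measure on $[0,T]$. We claim that
\begin{equation}\label{eq:as}
\Big\|\sN y_k\zeta_k\Big\|_{\Pi'}=O\big(I_N^{1/2}(\log I_N)^\varepsilon\big)\quad\text{a.s.}
\end{equation}
By localization we may assume both bounds of Lemma \ref{lem:mom}. Fix $r>\max(2,1/\varepsilon)$. The martingale $\sum_{n<k\le N}y_k\zeta_k$ has quadratic variation at most $K\sum_{n<k\le N}y_k^2\xi_k(T)$. The Burkholder--Davis--Gundy (BDG) and Minkowski inequalities give
\[
\E\Big|\sum_{n<k\le N}y_k\zeta_k(t)\Big|^r\le c(I_N-I_n)^{r/2}.
\]
Apply Theorem \ref{thm:moricz} for each $t$, integrate against $\Pi'$ and use Jensen's inequality. This yields $\E\max_{n\le N}\|\sum_{k\le n}y_k\zeta_k\|_{\Pi'}^r\le cI_N^{r/2}$. Consequently,
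\[
\bP\Big(\max_{n:\,I_n\le2^j}\Big\|\sum_{k\le n}y_k\zeta_k\Big\|_{\Pi'}>2^{j/2}j^\varepsilon\Big)\le cj^{-\varepsilon r},
\]
and \eqref{eq:as} follows from the Borel--Cantelli lemma.

\smallskip\noindent\textit{Step 2.} We bound $\Xi_N$ almost surely from both sides. Multiply \eqref{eq:ito} by $\nu_k^2/(2\mu_k)$ and sum:
\begin{equation}\label{eq:energy}
\Xi_N(t)+\sN\frac{\nu_k^2}{2\mu_k}v_k^2(t)=\sN\frac{\nu_k^2}{2\mu_k}\big(v_k^2(0)+\langle v_k\rangle_t\big)+\sN\frac{\nu_k^2}{\mu_k}\zeta_k(t)+\sN\frac{\nu_k^2}{\mu_k}\int_0^tv_kg_k\,ds .
\end{equation}
The first sum on the right is $O(I_N)$. By (ii), Step 1 applies to the second. The third is at most $c_0\Xi_N(T)^{1/2}[g]_N$ in absolute value. Taking $t=T$ and $\Pi'=\delta_T$, and using (v), we get $\Xi_N(T)=O(I_N)$ a.s. The third sum is then $o(I_N)$, uniformly in $t$.

By (iv) and the boundedness of the path of $C$, there is a random $t_0<T$ such that $\langle v_k\rangle_{t_0}\ge\ell/2$ for all large $k$. Pick $t_1\in(t_0,T)$ and integrate \eqref{eq:energy} over $[0,t_1]$. By Step 1 with $\Pi'$ uniform,
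\[
\Big(T+\frac1{2\min_k\mu_k}\Big)\Xi_N(t_1)\ge(t_1-t_0)\min\Big(1,\frac\ell{2T}\Big)I_N-o(I_N).
\]
Since $\|\Xi_N\|_\Pi\ge\Xi_N(t_1)\Pi([t_1,T])^{1/2}$, we obtain $\liminf_N\|\Xi_N\|_\Pi/I_N>0$ a.s. Inserting these two bounds and \eqref{eq:as} with $y_k=\nu_k$ into \eqref{eq:basic} finishes the proof.
\end{proof}

For the mode-wise TFE in the diagonal model, put $d_k:=\omega_k\nu_k^2\E Z_k$ and
\[
J_N:=\sN d_k,\qquad S_N^2:=\sN\omega_k^2\nu_k^2\Var A_k,\qquad a_N:=\frac{\sN\omega_k\nu_k\E A_k}{2J_N},\qquad b_N:=\frac{S_N}{2J_N}.
\]
For $\omega_k=\sigma_k^4$, these are the sequences $a_N$ and $b_N$ of \cite{CGH18}.

\begin{theorem}[Consistency of the mode-wise TFE]\label{thm:cons2}
Consider the diagonal model under \emph{(i)--(ii)}, with arbitrary weights.
\begin{enumerate}[\rm(a)]
\item $\tth\to\theta$ in probability if and only if $a_N\to0$ and $b_N\to0$.
\item Suppose that $\sup_k\omega_kp_k/\mu_k<\infty$. Then $b_N\to0$ if and only if $J_N\to\infty$, and consistency implies strong consistency.
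\item If $\nu_k\to\infty$ and $J_N\to\infty$, then $a_N\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write \eqref{eq:err2} as $\tth-\theta=-\bar A_N/\bar Z_N$, where
\[
\bar A_N:=\frac1{2J_N}\sN\omega_k\nu_kA_k,\qquad \bar Z_N:=\frac1{J_N}\sN\omega_k\nu_k^2Z_k .
\]
Then $\E\bar A_N^2=a_N^2+b_N^2$ and $\E\bar Z_N=1$.

(a) The sequence $S_N$ is non-decreasing and eventually positive, so $b_N\to0$ forces $J_N\to\infty$. In that case Proposition \ref{prop:mom} and Toeplitz's lemma give
\[
\Var\bar Z_N\le\frac1{J_N}\sN d_k\frac{\Var Z_k}{(\E Z_k)^2}\to0 .
\]
This proves sufficiency. Conversely, $\bar Z_N=O_\bP(1)$, so consistency implies $\bar A_N\to0$ in probability. Each $\bar A_N$ lies in the sum of the Wiener chaoses of order at most four. By Theorem \ref{thm:classical}(c), $\E\bar A_N^2\to0$.

(b) As in \cite{CGH18}, we use the strong law for independent summands. Proposition \ref{prop:mom} and (ii) give $\Var(\omega_k\nu_kA_k)+\Var(\omega_k\nu_k^2Z_k)\le cd_k$. In particular $b_N^2\le c/J_N$. If $J_N\to\infty$, then $\sum_kd_k/J_k^2<\infty$ and Theorem \ref{thm:classical}(a) show that
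\begin{equation}\label{eq:slln}
\bar A_N-a_N\to0,\qquad \bar Z_N\to1\qquad\text{a.s.}
\end{equation}

(c) Proposition \ref{prop:mom} gives $\omega_k\nu_k|\E A_k|\le cd_k/\nu_k$, and Toeplitz's lemma applies.
\end{proof}

\begin{remark}
In the setting of \cite{CGH18}, $\nu_k\to\infty$ and $\omega_kp_k=\sigma_k^2((u(0),h_k)^2+T\sigma_k^2)$ is bounded. So Theorem \ref{thm:cons2} contains \cite[Theorem 3.3]{CGH18}, and it shows that the hypothesis $J_N\to\infty$ made there is necessary.
\end{remark}

\subsection{The Asymptotic Normality of the TFEs}

We say that $X_N\to\cN(0,1)$ \emph{stably} if $\E(Ue^{iyX_N})\to e^{-y^2/2}\,\E U$ for all $y\in\bR$ and all bounded random variables $U$. The limit is then independent of $\mathscr F$.

\begin{theorem}[Asymptotic normality of the pooled TFE]\label{thm:clt}
Assume \emph{(i)--(v)}, $I_N\to\infty$, and $\sum_{k=1}^\infty\int_0^Te_k^2\,dt<\infty$ a.s. Then
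\begin{equation}\label{eq:clt}
\frac{\hth-\theta}{s_N}\longrightarrow\cN(0,1)\quad\text{stably},
\end{equation}
and both $I_Ns_N^2$ and its reciprocal are $O_\bP(1)$.
\end{theorem}

\begin{proof}
It is enough to argue along a subsequence provided by Proposition \ref{prop:lln}. For $\varphi\in L^2(\Pi)$ let
\[
Q(\varphi):=\iint\varphi(s)\varphi(t)\Gamma(s\wedge t)\,\Pi(ds)\Pi(dt).
\]
The functions $\Xi$ and $\Gamma$ are non-negative, and they are positive near $T$. Hence $Q(\Xi)>0$. By dominated convergence, almost surely,
\begin{equation}\label{eq:sN}
\Xi_N/I_N\to\Xi\ \text{ in }L^2(\Pi),\qquad I_Ns_N^2\to Q(\Xi)/\|\Xi\|_\Pi^4\in(0,\infty).
\end{equation}
This proves the last assertion. We prove \eqref{eq:clt} in three steps.

\smallskip\noindent\textit{Step 1.} For fixed $n$ and $N>n$,
\begin{equation}\label{eq:split}
\sup_t|E_N(t)|\le\sum_{k\le n}\nu_k\int_0^T|v_ke_k|\,dt+\Xi_N(T)^{1/2}\Big(\sum_{k>n}\int_0^Te_k^2\,dt\Big)^{1/2}.
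\end{equation}
Divide by $I_N^{1/2}$, let $N\to\infty$ and then $n\to\infty$. We get $\sup_t|E_N(t)|=o(I_N^{1/2})$ a.s.

\smallskip\noindent\textit{Step 2.} We show that for non-random $\varphi\in L^2(\Pi)$ and bounded $U$,
\begin{equation}\label{eq:stable}
\E\Big(U\exp\big(iI_N^{-1/2}(\varphi,\Psi_N)_\Pi\big)\Big)\to\E\big(Ue^{-Q(\varphi)/2}\big).
\end{equation}
Let $\Phi(s):=\int_{[s,T]}\varphi\,d\Pi$ and $X_N(t):=I_N^{-1/2}\int_0^t\Phi\,d\Psi_N$. Integration by parts gives $X_N(T)=I_N^{-1/2}(\varphi,\Psi_N)_\Pi$. Moreover,
\[
\langle X_N\rangle_T=\frac1{I_N}\iint\varphi(s)\varphi(t)\Gamma_N(s\wedge t)\,\Pi(ds)\Pi(dt)\to Q(\varphi)\quad\text{a.s.}
\]
Fix $K>0$ and define
\[
\chi_N(t):=\one\{\|C(t)\|\le K,\ \Xi_N(t)\le KI_N\},\qquad X_N':=\int_0^\cdot\chi_N\,dX_N,\qquad \mathcal E_N:=e^{iX_N'+\langle X_N'\rangle/2}.
\]
Since $\langle X_N'\rangle_T\le K^2\sup\Phi^2$, the processes $\mathcal E_N$ are uniformly bounded. By It\^o's formula,
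\begin{equation}\label{eq:exp}
\mathcal E_N(T)=1+i\int_0^T\one\{\|C\|\le K\}\,(B^*\psi_N,dW),\qquad \psi_N:=I_N^{-1/2}\mathcal E_N\chi_N\Phi\,Y_N .
\end{equation}
Regard $\psi_N$ as an element of the complexified Hilbert space of progressive processes in $L^2(\Omega\times[0,T];H)$. We have $\int_0^T|\psi_N|^2dt\le c$. For each fixed $k$ we also have
\[
\int_0^T|(\psi_N,h_k)|^2dt\le c\,\nu_k^2\xi_k(T)/I_N\to0\quad\text{a.s.}
\]
So $\psi_N$ is bounded and, by dominated convergence, each of its coordinates tends to zero in $L^2$. Hence $\psi_N\to0$ weakly. The stochastic integral in \eqref{eq:exp} is a bounded linear function of $\psi_N$, so $\mathcal E_N(T)\to1$ weakly in $L^2(\Omega)$.

On $\Omega_K:=\{\sup_t\|C(t)\|\le K,\ \Xi(T)<K\}$ we have $X_N'=X_N$ for all large $N$. Therefore $\mathcal E_N(T)e^{-Q(\varphi)/2}-e^{iX_N(T)}\to0$ a.s.\ and boundedly on $\Omega_K$. Testing the weak convergence against $U\one_{\Omega_K}e^{-Q(\varphi)/2}$ gives \eqref{eq:stable} with $U\one_{\Omega_K}$ in place of $U$. Now let $K\to\infty$.

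\smallskip\noindent\textit{Step 3.} Relation \eqref{eq:stable} extends to a random $\varphi$ with finitely many values, by absorbing the indicator of each value into $U$. Every random element of the separable space $L^2(\Pi)$ is an a.s.\ limit of such elements. By \eqref{eq:tight} and the continuity of $Q$, \eqref{eq:stable} therefore holds for every random $\varphi\in L^2(\Pi)$, adapted or not. Let $\varphi_0:=-\Xi/Q(\Xi)^{1/2}$. By \eqref{eq:err}, \eqref{eq:tight}, \eqref{eq:sN} and Step 1,
\[
\frac{\hth-\theta}{s_N}=I_N^{-1/2}(\varphi_0,\Psi_N)_\Pi+o_\bP(1).
\]
Since $Q(y\varphi_0)=y^2$, relation \eqref{eq:stable} with $\varphi=y\varphi_0$ gives \eqref{eq:clt}.
\end{proof}

\begin{remark}
Separability cannot be dropped from (iii). Let $u(0)=0$, $f=0$ and $\Pi=\delta_T$, and let $\Psi_N^0$ be the martingale $\Psi_N$ of the diagonal model. Choose $0=N_0<N_1<\cdots$ with $I_{N_{j-1}}/I_{N_j}\to0$. Take $B=\Id$ before time $T/2$. From $T/2$ on, switch off the noise in the modes $N_{j-1}<k\le N_j$ for each $j$ with $\Psi^0_{N_j}(T/2)>0$. All the other assumptions hold. Up to $o_\bP(I_{N_j}^{1/2})$, the variable $\Psi_{N_j}(T)$ equals $\Psi^0_{N_j}(T/2)$ if the latter is positive, and $\Psi^0_{N_j}(T)$ otherwise. Step 2, applied with a measure on $\{T/2,T\}$, shows that $I_N^{-1/2}(\Psi^0_N(T/2),\Psi_N^0(T))$ converges in law to $(w(\frac12),w(1))$ for a Brownian motion $w$. Hence
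\[
\bP(\widehat\theta_{N_j}<\theta)\to\tfrac12+\bP\big(w(\tfrac12)\le0<w(1)\big)=\tfrac58,
\]
and \eqref{eq:clt} fails.
\end{remark}

The next theorem contains \cite[Theorem 3.6]{CGH18} together with its converse.

\begin{theorem}[Limit law of the mode-wise TFE]\label{thm:clt2}
Consider the diagonal model under \emph{(i)--(ii)}, with any weights for which $\tth$ is consistent.
\begin{enumerate}[\rm(a)]
\item If $S_N\to\infty$, then $(\tth-\theta+a_N)/b_N\to\cN(0,1)$ in distribution.
\item If $S_N\to S_\infty<\infty$, then
\[
\frac{\tth-\theta+a_N}{b_N}\to-\frac1{S_\infty}\sum_{k=1}^\infty\omega_k\nu_k(A_k-\E A_k)\quad\text{in probability}.
\]
The limit is not Gaussian, and no non-random centering and scaling of $\tth$ produces a non-degenerate normal limit.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $\tth-\theta+a_N=-\big(\bar A_N-a_N-a_N(\bar Z_N-1)\big)/\bar Z_N$. By Theorem \ref{thm:cons2}, $a_N\to0$ and $b_N\to0$. By Proposition \ref{prop:mom} and (ii), $\nu_k^2\Var Z_k=O(\Var A_k)$, and so $\Var\bar Z_N=O(b_N^2)$. It follows that
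\[
\frac{\tth-\theta+a_N}{b_N}=-\frac1{S_N}\sN\omega_k\nu_k(A_k-\E A_k)+o_\bP(1).
\]

(a) By \eqref{eq:approx}, independence and Toeplitz's lemma, replacing $A_k-\E A_k$ by $A_k'$ changes the right side by $o(1)$ in $L^2$. The variable $S_N^{-1}\sN\omega_k\nu_kA_k'$ is the terminal value of a continuous martingale. By \eqref{eq:approx} again, its quadratic variation tends to $1$ in $L^1$. Theorem \ref{thm:classical}(b) applies.

(b) The series converges in $L^2$, and the limit has variance one. Fix a large $k$ with $\Var A_k>0$. If the limit were Gaussian, then so would be $A_k$, by Theorem \ref{thm:classical}(d). But $A_k$ is bounded below, because \eqref{eq:ito} gives
\[
A_k=\int_0^T\big(v_k^2+2\mu_k\xi_k-v_k^2(0)-t\big)\xi_k\,dt\ge\int_0^T(2\mu_k\xi_k^2-p_k\xi_k)\,dt\ge-\frac{Tp_k^2}{8\mu_k}.
\]
The last claim follows from Theorem \ref{thm:classical}(e).
\end{proof}

We close the section by showing that the condition $I_N\to\infty$ is the best possible. It does not depend on $\theta$, since (ii) implies $\mu_k(\vartheta)\asymp\mu_k(\theta)$ for all $\vartheta\in\Theta$.

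\begin{corollary}\label{cor:sharp}
In the diagonal model under \emph{(i)--(ii)}, the following are equivalent.
\begin{enumerate}[\rm(a)]
\item $I_N\to\infty$.
\item Some estimator based on the first $N$ modes is consistent for every $\theta\in\Theta$.
\item For every $\theta\in\Theta$, the estimator $\hth$ is strongly consistent and satisfies \eqref{eq:clt}.
\end{enumerate}
Suppose that they hold. If $\nu_k\to\infty$ and $\omega_k=\mu_k(\vartheta_0)/p_k$ for a fixed $\vartheta_0\in\Theta$, then $\tth$ is strongly consistent, $b_N\asymp I_N^{-1/2}$, and Theorem \ref{thm:clt2}(a) applies. If $v_k(0)\to0$, then
\[
I_N^{1/2}(\hth-\theta)\to\cN(0,\kappa)\ \text{ in distribution},\qquad \kappa:=\frac{T\iint st\,(s\wedge t)\,\Pi(ds)\Pi(dt)}{\big(\int t^2\,\Pi(dt)\big)^2}.
\]
\end{corollary}

\begin{proof}
Theorems \ref{thm:cons} and \ref{thm:clt} give (a)$\Rightarrow$(c), and (c)$\Rightarrow$(b) is trivial. The implication (b)$\Rightarrow$(a) is classical \cite{HR95,Lot09}. Indeed, by Girsanov's theorem and \eqref{eq:ito}, the Kullback--Leibler divergence between the laws of $(v_1,\dots,v_N)$ under $\theta$ and under $\vartheta$ equals
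\[
\tfrac12(\theta-\vartheta)^2\,\E\Xi_N(T)\le\tfrac12(\theta-\vartheta)^2I_N .
\]
If this is bounded, no events have probabilities tending to $1$ under $\theta$ and to $0$ under $\vartheta$.

For the stated weights, $\omega_kp_k/\mu_k$ is bounded, and $J_N\asymp S_N^2\asymp I_N$ by Proposition \ref{prop:mom}. So Theorems \ref{thm:cons2} and \ref{thm:clt2} apply. Finally, if $v_k(0)\to0$, then $\alpha(\Id)=0$ and $q(\Id,\Id)=1/T$. Hence $\Xi(t)=\Gamma(t)=t/T$ along every subsequence, and \eqref{eq:sN} gives $I_Ns_N^2\to\kappa$ in probability.
\end{proof}

The same divergence bound, with $|\theta-\vartheta|=I_N^{-1/2}$, shows that the rate $I_N^{-1/2}$ cannot be improved uniformly near an interior point of $\Theta$. For $\Pi(dt)\propto t^n\,dt$ one finds $\kappa=1+1/(2n+5)$. Thus the uniform measure gives $\kappa=6/5$, and $\kappa$ approaches the efficient value $1$ as $n\to\infty$. In the limiting case $\Pi=\delta_T$, $\hth$ is the MLE of the diagonal model. For additive diagonal noise and $\hat g=0$ or $\hat g=g$, it is then one of the estimators of \cite{CG11,PS20}.

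\section{Examples}\label{sec:ex}

Let $G\subset\bR^d$ be a bounded smooth domain and $H=L^2(G)$. Let $h_k$ be the Dirichlet eigenfunctions of $-\Delta$, with eigenvalues $\lambda_k^2\asymp k^{2/d}$. The first two examples are those of \cite{CGH18}.

\begin{example}
Consider
\[
du+\theta(-\Delta)^\beta u\,dt=\sigma(-\Delta)^{-\gamma/2}dW,\qquad \theta,\beta,\sigma>0,\quad\gamma\ge0 .
\]
Take $\omega_k=\sigma_k^4$. Since $u(0)\in H$, Proposition \ref{prop:mom} shows that $J_N\to\infty$ if and only if $\sum_k\sigma_k^4=\infty$, and that $S_N\to\infty$ if and only if $\sum_k\sigma_k^8/\nu_k=\infty$. So the estimator of \cite{CGH18} is consistent exactly when $4\gamma\le d$, and it is then asymptotically normal exactly when $2\beta+8\gamma\le d$. This excludes all $H$-valued solutions, which require $2\beta+2\gamma>d$.

In contrast, $I_N\ge cN^{1+2\beta/d}$ for all $\beta$, $\gamma$, $d$ and $u(0)$. Both estimators of Corollary \ref{cor:sharp} are therefore always strongly consistent and asymptotically normal. For $d=\beta=1$ and $\gamma=0$, the estimator of \cite{CGH18} has a non-Gaussian error of order $N^{-1}$, while $\hth$ has a Gaussian error of order $N^{-3/2}$.

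Theorems \ref{thm:cons} and \ref{thm:clt} still apply, in every dimension, if $dW$ is replaced by $b(t,x)\,dW$. Here $b$ may be any unknown adapted field that does not vanish and has c\`adl\`ag paths in $C(\overline G)$.
\end{example}

\begin{example}
Consider $du+(-\Delta u+\theta u)\,dt=dW$ with $\theta>0$. Here $\nu_k=1$ and $\iota_k\asymp k^{-2/d}$. The pooled TFE is strongly consistent and asymptotically normal for every $d\ge2$, and no estimator is consistent for $d=1$.

In \cite[Example 4.2]{CGH18} the mode-wise TFE is applied to this equation for $d\ge6$. However, the standing assumption $\nu_k\to\infty$ of that paper fails here, and it cannot be omitted. If $J_N\to\infty$, Proposition \ref{prop:mom} gives $a_N\to3/T$. Otherwise $b_N\not\to0$. By Theorem \ref{thm:cons2}, $\tth$ is inconsistent for all weights and all $d$. For $\omega_k=1$ and $d\ge4$, \eqref{eq:slln} shows that $\tth\to\theta-3/T$ a.s.
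\end{example}

\begin{example}\label{ex:mult}
Let $G=(0,1)$, $h_k(x)=\sqrt2\sin(k\pi x)$ and $\nu_k=\pi^2k^2$. Consider
\begin{equation}\label{eq:she}
du=\big(\theta u_{xx}+F(u)\big)\,dt+\sigma(u)\,dW,\qquad\theta>0,
\end{equation}
with unknown continuous functions $F$ and $\sigma$. Let $u$ be a weak solution that is continuous on $[0,T]\times[0,1]$. Such a solution exists, for instance, for Lipschitz coefficients and continuous initial data vanishing on the boundary \cite{Wal86}. Put
\[
\Sigma_n(t):=\int_0^t\!\int_0^1\sigma^n(u(s,x))\,dx\,ds,
\]
and assume only that $\Sigma_2(T)>0$ a.s. This covers the parabolic Anderson model $\sigma(u)=u$ with $u(0)\ne0$. We take $\Lambda=\Id$ and $\hat g=0$, so the estimators use the first $N$ modes and nothing else.
\end{example}

\begin{proposition}\label{prop:she}
In Example \ref{ex:mult}, $\hth$ is strongly consistent and satisfies \eqref{eq:clt}, and
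\[
N^3s_N^2\to\frac{6\theta}{\pi^2}\,\frac{\iint\Sigma_2(s)\Sigma_2(t)\Sigma_4(s\wedge t)\,\Pi(ds)\Pi(dt)}{\|\Sigma_2\|_\Pi^4}\quad\text{in probability}.
\]
The mode-wise TFE is strongly consistent for $\omega_k=1$ and for $\omega_k=\nu_k$. For $\omega_k=\nu_k$ and uniform $\Pi$, we have $N^{3/2}(\tth-\hth)\to0$ in probability, so that $\tth$ also satisfies \eqref{eq:clt}.
\end{proposition}

\begin{proof}
The operator $C(t)$ is multiplication by $\sigma^2(u(t,\cdot))$. Since $C([0,1])$ is separable, (iii) holds. With $\hat c_j(t):=\int_0^1\sigma^2(u(t,x))\cos(j\pi x)\,dx$ we have
\[
C_{kl}=\hat c_{k-l}-\hat c_{k+l},\qquad \sum_{j\in\mathbb Z}\hat c_j^2=\int_0^1\sigma^4(u)\,dx .
\]
Thus $\ell=\Sigma_2(T)$, and (iv) holds because $v_k(0)\to0$. Next, $I_N\sim\frac T{2\theta}\sN\nu_k\sim\pi^2TN^3/(6\theta)$ and $F(u)\in L^2(0,T;H)$. So (v), \eqref{eq:strong} and the hypothesis of Theorem \ref{thm:clt} hold.

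We identify the limits in Proposition \ref{prop:lln}. Since $v_k(0)\to0$ and $C_{kk}\to\hat c_0$, we have $\alpha=0$ and $q(\Id,C)=\hat c_0/T$. Further,
\[
q_N(C,C)=\frac1{I_N}\sN\frac{\nu_k}{2\theta}\sum_{l=1}^N\frac{2\nu_l}{\nu_k+\nu_l}(\hat c_{k-l}-\hat c_{k+l})^2 .
\]
The inner sum is at most $2\|C\|^2$. It tends to $\sum_j\hat c_j^2$ as $\min(k,N-k)\to\infty$, by dominated convergence in $j=k-l$ and because $\sum_{l\geq1}\hat c_{k+l}^2\to0$. The indices with $\min(k,N-k)$ bounded carry a vanishing share of $\sN\nu_k$. Hence $\Xi=\Sigma_2/T$ and $\Gamma=\Sigma_4/T$ along every subsequence, and \eqref{eq:sN} gives the limit of $N^3s_N^2$.

Now let $\Pi$ be uniform. By \eqref{eq:ito},
\[
2\theta\nu_k\xi_k=\Sigma_2+\delta_k,\qquad \delta_k(t):=v_k^2(0)-v_k^2(t)-\int_0^t\hat c_{2k}\,ds+2\eta_k(t).
\]
Localize so that $\|C\|\le K$ and $\int_0^Tg_k^2\,dt\le K$. Lemma \ref{lem:mom} then gives $\E\|\eta_k\|_\Pi^2\le c\,\E\xi_k(T)\le c/\nu_k$. Using also Bessel's inequality and $\sum_kv_k^4\le|u|^4$, and removing the localization, we obtain
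\begin{equation}\label{eq:delta}
\sum_{k=1}^\infty\big(\|\eta_k\|_\Pi^2+\|\delta_k\|_\Pi^2\big)<\infty\ \text{ a.s.},\qquad \sN\nu_k^2\|\eta_k\|_\Pi^2=O_\bP(I_N).
\end{equation}
By \eqref{eq:res},
\[
\tth-\theta=-2\theta\,\frac{\sN\omega_k(\Sigma_2+\delta_k,\eta_k)_\Pi}{\sN\omega_k\|\Sigma_2+\delta_k\|_\Pi^2}.
\]
This tends to zero a.s.\ whenever $\sum_k\omega_k=\infty$, by \eqref{eq:delta} and Toeplitz's lemma. Let $\omega_k=\nu_k$. Splitting the sum as in \eqref{eq:split} and using \eqref{eq:delta}, we get $\sN(\delta_k,\nu_k\eta_k)_\Pi=o_\bP(I_N^{1/2})$. Since $\sN\nu_k\eta_k=\Psi_N+E_N$ has norm $O_\bP(I_N^{1/2})$, it follows that
\[
\tth-\theta=-\frac{2\theta\,(\Sigma_2,\Psi_N+E_N)_\Pi}{\|\Sigma_2\|_\Pi^2\sN\nu_k}+o_\bP(N^{-3/2}).
\]
By \eqref{eq:err}, $\hth-\theta$ has the same expansion, because $2\theta\,\Xi_N/\sN\nu_k\to\Sigma_2$ in $L^2(\Pi)$.
\end{proof}

\begin{example}
Add the Burgers term $-\frac12(u^2)_x\,dt$ to \eqref{eq:she}, and again let $u$ be a continuous weak solution with $\Sigma_2(T)>0$. The new term contributes $\frac12(u^2,h_k')$ to $g_k$. The functions $h_k'/\sqrt{\nu_k}$ are orthonormal, so $\sum_k\nu_k^{-1}\int_0^Tg_k^2\,dt<\infty$. Hence \eqref{eq:strong} holds, and $[g]_N=o(N)$ by Kronecker's lemma. With $\hat g=0$, Theorem \ref{thm:cons} gives $\hth-\theta=o(N^{-1/2})$ a.s. If $\hat g_k=\frac12(u^2,h_k')$ is observed as well, then \eqref{eq:clt} holds, and $N^3s_N^2$ has the limit stated in Proposition \ref{prop:she}.
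\end{example}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:mom}]
The difference $v_k-\bar v_k$ is the convolution of $g_k$ with $e^{-\mu_kt}$, so the first bound is Young's inequality. For fixed $t$, the martingale $\int_0^\cdot e^{-\mu_k(t-s)}dM_k(s)$ on $[0,t]$ has quadratic variation at most $K/(2\mu_k)$. The BDG inequality gives the bound for $z_k$, and hence that for $\bar v_k$. Finally, $\xi_k(T)\le2\int_0^T\bar v_k^2\,dt+2K\iota_k/\mu_k^2$ and $\iota_k/\mu_k^2\le c_0^2p_k/(2\mu_k)$. Minkowski's inequality gives the last bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lln}]
\textit{Step 1.} For a bounded self-adjoint operator $D$, let $L_D$ be the $N\times N$ matrix with entries $\nu_k\nu_lD_{kl}/(\mu_k+\mu_l)$. In matrix expressions we identify an operator with its upper left $N\times N$ block. Then
\[
L_D=\int_0^\infty P_sDP_s\,ds,\qquad P_s:=\mathrm{diag}(\nu_ke^{-\mu_ks})_{k\le N}.
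\]
For $y\in\bR^N$ put $|y|_*^2:=\sN\nu_k^2y_k^2/(2\mu_k)=\int_0^\infty|P_sy|^2ds$. The Cauchy--Schwarz inequality and the bound $\sN\nu_k^2/(2\mu_k)\le I_N/T$ give
\begin{gather}
|(L_Dy,y')|\le\|D\|\,|y|_*|y'|_*,\qquad |L_Dy|^2\le\|D\|^2\,|y|_*^2\,I_N/T,\label{eq:LD}\\
|\tr(L_DD')|\le\|D\|\|D'\|\int_0^\infty\tr(P_s^2)\,ds\le\|D\|\|D'\|\,I_N/T.\notag
\end{gather}
We have $I_N\alpha_N(D)=(L_Dv(0),v(0))$, where $v=(v_1,\dots,v_N)$, and $I_Nq_N(D,D')=\tr(L_DD')$. So $\alpha_N$ is a linear form of norm at most $1$, and $q_N$ is a bilinear form of norm at most $1/T$. Let $\cK_0\ni\Id$ be a countable dense subset of $\cK$. A diagonal argument gives a subsequence along which $\alpha_N$ and $q_N$ converge on $\cK_0$ and $\cK_0^2$, hence on $\cK$ and $\cK^2$. The limits inherit the Lipschitz bounds.

\smallskip\noindent\textit{Step 2.} We show that for fixed $D\in\cK$ and $t\in(0,T]$,
\begin{equation}\label{eq:key}
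\frac1{I_N}\int_0^t(DY_N,Y_N)\,ds-\alpha_N(D)-\int_0^tq_N(D,C(s))\,ds\to0\quad\text{in probability}.
\end{equation}
By localization we may assume $\|C\|\le K$. Let $\bar Y_N:=\sN\nu_k\bar v_kh_k$. By Lemma \ref{lem:mom}, (ii) and (v),
\[
\E\int_0^T|\bar Y_N|^2ds\le cI_N,\qquad \int_0^T|Y_N-\bar Y_N|^2ds\le c_0^2[g]_N^2=o(I_N)\quad\text{a.s.}
\]
It thus suffices to prove \eqref{eq:key} with $\bar Y_N$ in place of $Y_N$. The matrix $L_D$ solves the Lyapunov equation $(\mu_k+\mu_l)(L_D)_{kl}=\nu_k\nu_lD_{kl}$. With $\bar v=(\bar v_k)_{k\le N}$ and $M=(M_k)_{k\le N}$, It\^o's formula for $(L_D\bar v,\bar v)$ therefore reads
\[
\int_0^t(D\bar Y_N,\bar Y_N)\,ds=I_N\alpha_N(D)+I_N\int_0^tq_N(D,C)\,ds-(L_D\bar v(t),\bar v(t))+2\int_0^t(L_D\bar v,dM).
\]
By \eqref{eq:LD}, Lemma \ref{lem:mom} and Toeplitz's lemma,
\begin{align*}
\E|(L_D\bar v(t),\bar v(t))|&\le c\sN\iota_k\big(e^{-2\mu_kt}+\mu_k^{-1}\big)=o(I_N),\\
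\E\Big(\int_0^t(L_D\bar v,dM)\Big)^2&\le cI_N\,\E\int_0^T|\bar v|_*^2\,ds\le cI_N\sN\frac{\iota_k}{\mu_k}=o(I_N^2).
\end{align*}
This proves \eqref{eq:key}.

\smallskip\noindent\textit{Step 3.} Pass to a further subsequence along which \eqref{eq:key} holds a.s., simultaneously for all $D\in\cK_0$ and all $t\in(\mathbb Q\cap(0,T))\cup\{T\}$. Fix an outcome outside the exceptional null set. Then
\begin{equation}\label{eq:allt}
\frac1{I_N}\int_0^t(DY_N,Y_N)\,ds\to\alpha(D)+\int_0^tq(D,C(s))\,ds
\end{equation}
for these $D$ and $t$. The left side is non-decreasing in $t$ and the right side is continuous, so \eqref{eq:allt} holds for all $t\in(0,T]$. The case $D=\Id$ is the claim for $\Xi_N$.

Let $\varepsilon>0$. The path of $C$ is c\`adl\`ag, so there is a right-continuous step function $C^\varepsilon$, with finitely many steps and values in $\cK_0$, such that $\sup_{s<T}\|C(s)-C^\varepsilon(s)\|\le\varepsilon$. Applying \eqref{eq:allt} at the endpoints of its steps gives
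\[
\frac1{I_N}\int_0^t(C^\varepsilon Y_N,Y_N)\,ds\to\alpha(C^\varepsilon(0))+\int_0^tq(C^\varepsilon(s),C(s))\,ds.
\]
Here the terms with $\alpha$ cancel on every step except the first. The left side differs from $\Gamma_N(t)/I_N$ by at most $\varepsilon\,\Xi_N(T)/I_N$. The right side differs from $\Gamma(t)$ by at most $\varepsilon(1+\sup_s\|C(s)\|)$. Letting $\varepsilon\to0$ proves the claim for $\Gamma_N$.

\smallskip\noindent\textit{Step 4.} Put $a:=\alpha(\Id)\in[0,1]$, so that $I_N^{-1}\sN\nu_k^2/(2\mu_k)\to(1-a)/T$. Keep only the terms $k=l$ in $q_N$; the others are non-negative. Use also $\int_0^TC_{kk}^2\,dt\ge T^{-1}(\int_0^TC_{kk}\,dt)^2$. Since any finite set of indices is negligible, we obtain
\[
\Xi(T)\ge a+(1-a)\frac\ell T>0,\qquad \Gamma(T)\ge\alpha(C(0))+(1-a)\frac{\ell^2}{T^2}.
\]
The form $\alpha$ is monotone, because $L_D\ge0$ for $D\ge0$. If $\sup_k|v_k(0)|<\infty$, then $a<1$. If $C(0)$ is invertible, then $\alpha(C(0))\ge a/\|C(0)^{-1}\|$. In both cases $\Gamma(T)>0$.
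\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mom}]
We drop the index $k$ and write $\|\cdot\|_r$ for the norm of $L^r(\Omega)$. Let $m(t):=\E\xi(t)=\E\zeta^2(t)$ and $\varrho(t):=v^2(t)-\E v^2(t)$. By \eqref{eq:ito},
\begin{equation}\label{eq:m}
2\mu\,m(t)=v^2(0)+t-\E v^2(t),\qquad 2\mu(\xi-m)=2\zeta-\varrho .
\end{equation}
Since $\E v^2(t)\le v^2(0)e^{-2\mu t}+1/(2\mu)$, we have $m\le p/(2\mu)$ on $[0,T]$, and $m\ge p/(8\mu)$ on $[T/2,T]$ for large $k$. Also $\varrho=2v(0)e^{-\mu t}z+z^2-\E z^2$. Lemma \ref{lem:mom}, the BDG inequality and \eqref{eq:m} give
\[
\|\zeta(t)\|_4\le c\Big(\frac p\mu\Big)^{1/2},\qquad \|\varrho(t)\|_4\le c\Big(\frac{|v(0)|e^{-\mu t}}{\mu^{1/2}}+\frac1\mu\Big),\qquad \|\xi(t)-m(t)\|_4\le\frac{cp^{1/2}}{\mu^{3/2}}.
\]
Hence $\|Z-\int_0^Tm^2dt\|_2\le cp^{3/2}\mu^{-5/2}=o(p^2/\mu^2)$. This proves both claims about $Z$.

By \eqref{eq:m} and $\E\zeta=0$,
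\[
\E A=\frac1\mu\int_0^T\big(2m-\E(\zeta\varrho)\big)\,dt=\frac2\mu\int_0^Tm\,dt+O(p\mu^{-5/2})\asymp\frac p{\mu^2}.
\]
If $v(0)\to0$, then $2\mu m(t)\to t$ boundedly. In that case $\mu^2\E A\to T^2/2$ and $\mu^2\E Z\to T^3/12$.

Finally, let $\phi(s):=2\int_s^Tm\,dt$. Then $A'=2\int_0^T\zeta m\,dt$ by integration by parts, so $\|A-A'\|_2\le cp/\mu^2$. The variance $\E A'^2=\int_0^T\phi^2\,dm$ lies between $\phi^2(T/2)m(T/2)$ and $\phi^2(0)m(T)$. It is therefore of exact order $p^3/\mu^3$. Since $p^2/\mu^4=o(p^3/\mu^3)$, we get $\Var A\sim\E A'^2$ and $\E(A-A')^2=o(\Var A)$. The function $\phi^2$ decreases to $\phi^2(T)=0$, so another integration by parts gives
\[
\E\Big|\int_0^T\phi^2\,d(\xi-m)\Big|\le\phi^2(0)\sup_t\|\xi(t)-m(t)\|_1\le cp^{5/2}\mu^{-7/2}=o(\Var A).
\]
This completes the proof of \eqref{eq:approx}.
\end{proof}

We end with the classical results used above.

\begin{theorem}[M\'oricz {\cite[Theorem 1]{Mor76}}]\label{thm:moricz}
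Let $r>2$ and $y_k\ge0$. Let $X_1,X_2,\dots$ be arbitrary random variables such that $\E|\sum_{n<k\le N}X_k|^r\le(\sum_{n<k\le N}y_k)^{r/2}$ for all $0\le n<N$. Then
\[
\E\max_{n\le N}\Big|\sum_{k\le n}X_k\Big|^r\le c_r\Big(\sum_{k\le N}y_k\Big)^{r/2},
\]
where $c_r$ depends only on $r$.
\end{theorem}

\begin{theorem}\label{thm:classical}\leavevmode
\begin{enumerate}[\rm(a)]
\item {\rm\cite[Theorem IV.3.2]{Shi96}} If the $X_k$ are independent, $0<y_k\uparrow\infty$ and $\sum_k\Var X_k/y_k^2<\infty$, then $y_N^{-1}\sN(X_k-\E X_k)\to0$ a.s.
\item {\rm(cf.\ \cite[Theorem 1.19]{Kut04})} If $X_N$ are continuous local martingales with $X_N(0)=0$ and $\langle X_N\rangle_T\to1$ in probability, then $X_N(T)\to\cN(0,1)$ in distribution.
\item {\rm\cite[Chapter 6]{Jan97}} On a sum of finitely many Wiener chaoses, convergence in probability is equivalent to convergence in $L^2$.
\item {\rm(Cram\'er; \cite[Section XV.8]{Fel71})} If the sum of two independent random variables is Gaussian, then each of them is Gaussian or constant.
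\item {\rm\cite[Section VIII.2]{Fel71}} Two non-degenerate limit laws, obtained from one sequence by non-random centerings and scalings, are affine images of each other.
\end{enumerate}
\end{theorem}

\end{document}
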